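# A Ready Flag for the Brain-CA Estimator: Exact Binomial Output with the Minimum Number of States

Claude

*Autonomous unpublished manuscript*

***Abstract*—On an i.i.d. Bernoulli($\theta$) stream, the $b$-bit Brain-CA Estimator has stationary law $\mathrm{Binomial}(N-1,\theta)$, where $N=2^{b-1}$. This law is a limit. We ask how much state a unit needs in order to raise a flag guaranteeing that the law holds now, exactly, whatever $\theta$ is. Among randomized time-invariant machines, the answer is exactly $N\log_2N+1$ states, against $N(N+1)/2$ for counting observations. An optimal machine runs the Cincinnati update with its nudge reversed and freezes one payload bit at a time. Its waiting time has a coupon-collector law with mean about $N\ln N$, does not depend on $\theta$, and is independent of the value produced.**

We also study the weaker requirement that only the first announced value be exactly binomial. For expected time $T\ge 2N\sum_{i<N}1/i$, the optimal state count is $\Theta(N\log(2+N/\log T))$. With $O(N\log N)$ states, time $\Omega(N\log N)$ is necessary. Both lower bounds follow from a theorem that assumes only sub-Gaussian error for $\theta\in[1/4,3/4]$.

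## I. Introduction

A circuit that reads a probability estimate needs to know whether the estimate is valid yet. A global timer does not settle this in a conditional decomposition, because each branch receives its own random number of observations. The direct remedy is an observation counter in every unit, which roughly doubles the register width.

We examine this problem for the Brain-CA Estimator of Felix [4]. At full width, that learner is a birth-death chain on $N$ states with a binomial equilibrium. Nothing in its state announces that equilibrium has been reached. *What is the smallest machine that can make this announcement and be exactly right?*

The question lies between finite-memory estimation and perfect sampling. Samaniego [14] built an $N$-state estimator with the same equilibrium. Leighton and Rivest [8] proved that its $O(1/N)$ squared error has optimal order, and Berg, Ordentlich and Shayevitz [1] matched that order deterministically. These results concern long-run behavior.

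Announcing equilibrium is the purpose of strong stationary times [3] and interruptible sampling [5]. The closest samplers for our target apply monotone coupling from the past to birth-death chains [10], [11], and they keep at least two copies of the register. Mossel and Peres [12, Problem 4.1] ask for smallest automata in a related model with deterministic transitions and binary output. We know of no earlier tight state bound for exact binomial sampling from an unknown coin.

**Contributions.** Throughout, $N$ is a power of two and $\log$ is base 2.

1) *Exact state complexity (primary result).* A ready flag for the binomial law requires exactly $N\log N+1$ states (Theorems 1 and 2). At $b=8$, the optimal machine has 897 states, while counting takes 8256.

2) *Time–state tradeoff.* If only the first announced value must be exact, we determine the optimal state count up to constants for every expected-time budget at least twice that of our machine. Faster samplers face further lower bounds (Theorems 3 and 4, Corollary 5).

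3) *Arbitrary learners.* With no time limit, the equilibrium of any irreducible $N$-state machine on a Bernoulli stream can be certified with $N\log N+1$ states and sampled with $5N$ (Corollary 6). The Brain-CA equilibrium is therefore a worst case for certification.

## II. The Self-Certifying Primitive

### A. State Representation

A *machine* has finitely many states, a fixed start state, and two stochastic matrices $P_0,P_1$. On observation $x\in\{0,1\}$ it moves according to $P_x$. Observations are i.i.d. Bernoulli($\theta$) with $0<\theta<1$, and the matrices depend on neither $\theta$ nor time. Fresh randomness is free. Everything remembered, including any clock, counts as state.

Some states are *ready*, and each ready state displays a fixed value. Let $\tau$ be the first ready time and $J$ the value displayed then.

A machine **samples** a law $\nu(\theta)$ if, for every $\theta$, $\tau$ is almost surely finite and $J\sim\nu(\theta)$. It **certifies** $\nu$ if, in addition,

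$$\Pr_\theta[\text{ready at time }t\text{, displaying }k]=\nu_k(\theta)\,\Pr_\theta[\text{ready at time }t]\qquad\text{for all }\theta,t,k. \tag{1}$$

Condition (1) protects a reader who polls the unit at a fixed time. Without it, values that are produced quickly could be overrepresented.

Put $m=b-1\ge1$, $N=2^m$, $n=N-1$ and $H_n=\sum_{i=1}^n1/i$. At full width, the Cincinnati Algorithm [4] moves its payload $j\in\{0,\dots,n\}$ up and down with respective probabilities

$$\lambda_j=\frac{(n-j)\theta}{N},\qquad \mu_j=\frac{j(1-\theta)}{N}. \tag{2}$$

Its stationary law is $\pi_k(\theta)=\binom nk\theta^k(1-\theta)^{n-k}$.

Our machine stores the payload $j$ and a pointer $\ell\in\{0,\dots,m\}$. The top $m-\ell$ payload bits are frozen during the search. The machine is ready when $\ell=0$, and it then displays $j$.

### B. Update Algorithm

**Algorithm 1** Self-certifying update, started at $(\ell,j)=(m,N/2)$

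```
Require: observation x in {0,1}, state (l, j)
draw r uniformly from {0, ..., N-1}
y <- 1 if r < j, else 0                     {prediction}
if l = 0 then                               {ready: ordinary Cincinnati step}
    if r != j then j <- j + x - y
else                                        {search: reversed nudge}
    a <- j with its low l bits cleared
    j <- j + y - x
    if j = a or j = a + 2^l then
        if j = a then a <- a + 2^(l-1)      {freeze a 1; otherwise a 0}
        l <- l - 1
        j <- a + floor(2^(l-1))             {midpoint of the new interval}
```

During the search, a wrong prediction pushes the payload *away* from the observation. Each stage starts at the midpoint of a dyadic interval and runs until it reaches an endpoint. The search then keeps the half opposite that endpoint.

## III. Resource Profile

For $\ell\ge1$, the stored payload is never a multiple of $2^\ell$. The state count is therefore

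$$N+\sum_{\ell=1}^m\bigl(N-N2^{-\ell}\bigr)=N\log N+1. \tag{3}$$

A direct encoding uses $b-1+\lceil\log b\rceil$ bits. Table I compares this with the original unit and with a machine that counts the ones in its first $n$ observations before it starts tracking.

**TABLE I.** Calculated cost of a ready flag. The last three columns use $b=8$.

| Method | Guarantee | States | States at $b=8$ | Bits | Mean wait |
|---|---|---|---|---|---|
| Brain-CA Estimator [4] | limit only | $2N-1$ | 255 | 8 | — |
| Count, then track | certifies $\pi$ | $N(N+1)/2$ | 8256 | 14 | 127 |
| Algorithm 1 | certifies $\pi$ | $N\log N+1$ | 897 | 10 | $\approx694$ |

## IV. Analytical Foundations: Why the Flag Is Exact

### A. Exact Stopping Law

**Theorem 1 (Certification).** *Algorithm 1 certifies $\pi$. For every $\theta\in(0,1)$ and $0<z\le1$,*

$$\mathrm E_\theta\bigl[z^\tau\mathbf 1\{J=k\}\bigr]=\pi_k(\theta)\prod_{d=1}^{n}\frac{zd/N}{1-z(1-d/N)}. \tag{4}$$

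*In particular, $\tau$ is independent of $J$, its law does not depend on $\theta$, and $\mathrm E\tau=NH_n$.*

The reversed walk is the Siegmund dual [15] of (2). The search is Wilson's algorithm [16] on a path rooted at both ends, with starting points chosen by bisection. This order lets one short pointer describe the unexplored part of the path. Telescoping of determinants is a known feature of Wilson's algorithm [9], and we derive the case needed here directly.

*Proof.* Fix $0<z<1$.

*Step 1: One stage.* From $i\in\{1,\dots,n\}$, the search moves down with probability $(N-i)\theta/N=\lambda_{i-1}$ and up with probability $\mu_i$. Let $Q$ be its substochastic transition matrix on $\{1,\dots,n\}$. For $0\le a<c\le N$, let $D_{a,c}$ be the principal minor of $I-zQ$ on $\{a+1,\dots,c-1\}$. An empty minor equals 1.

Start the walk at $h\in(a,c)$, and let $\sigma$ be its hitting time of $\{a,c\}$. Cramer's rule for a tridiagonal matrix gives

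$$\mathrm E[z^\sigma;\text{exit at }a]=\Bigl(\prod_{i=a}^{h-1}z\lambda_i\Bigr)\frac{D_{h,c}}{D_{a,c}},\qquad
\mathrm E[z^\sigma;\text{exit at }c]=\Bigl(\prod_{i=h}^{c-1}z\mu_i\Bigr)\frac{D_{a,h}}{D_{a,c}}. \tag{5}$$

*Step 2: Telescoping.* After an exit at $a$, the next interval is $(h,c)$. After an exit at $c$, it is $(a,h)$. In both cases, the minor in the numerator of (5) is the denominator for the next stage.

The event $J=k$ fixes every exit side, and the final interval is $(k,k+1)$. Multiplying the stage factors by the strong Markov property gives

$$\mathrm E[z^\tau;J=k]=\frac{z^n\,\lambda_0\cdots\lambda_{k-1}\,\mu_{k+1}\cdots\mu_n}{D_{0,N}}
=\pi_k(\theta)\,\frac{n!\,z^n}{N^nD_{0,N}}. \tag{6}$$

*Step 3: The remaining determinant.* Let $P$ be the transition matrix of (2). It maps the function $j^d$ to $(1-d/N)j^d$ plus a polynomial of lower degree. Its eigenvalues are thus $1-d/N$ for $0\le d\le n$.

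Define $\nabla f(i)=f(i)-f(i-1)$ for $1\le i\le n$. Then

$$\nabla Pf(i)=(1-\lambda_{i-1}-\mu_i)\nabla f(i)+\lambda_i\nabla f(i+1)+\mu_{i-1}\nabla f(i-1),$$

where the out-of-range terms vanish because $\lambda_n=\mu_0=0$. This says $\nabla P=Q^{\mathsf T}\nabla$. The map $\nabla$ is onto and its kernel is the constants, so $Q$ has eigenvalues $1-d/N$ for $1\le d\le n$. Substituting in (6) proves (4). Letting $z\uparrow1$ shows that $\tau$ is almost surely finite.

*Step 4: Later times.* Given $\tau$, the payload at time $\tau$ has law $\pi$. Ordinary Cincinnati steps preserve $\pi$, so (1) holds. □

### B. Minimality

**Theorem 2 (State lower bound).** *Every machine that certifies $\pi$ has at least $N\log N+1$ states, whatever its waiting time.*

The proof extracts from the machine a rectilinear Steiner arborescence [13] whose leaves are consecutive points on a diagonal.

*Proof.*

*Step 1: Labels.* Label each reachable state by the lexicographically least pair $(t,h)$ such that some word of length $t$ with $h$ ones reaches it with positive probability. The start state has label $(0,0)$.

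If a state has label $(t,h)$ with $t\ge1$, its predecessor on a minimizing path has label $(t-1,h)$ or $(t-1,h-1)$. Indeed, a smaller label for the predecessor would give a smaller label for the state. Choose one such parent for every label other than $(0,0)$.

*Step 2: Consecutive leaves.* Let $t_0$ be the least time at which the machine can be ready. The probability of being ready at $t_0$ is a nonzero polynomial in $\theta$. Let $a$ be its order of vanishing at 0. By (1), the probability of displaying $k$ at $t_0$ vanishes to order exactly $a+k$.

That probability is a nonnegative combination of the terms $\theta^h(1-\theta)^{t_0-h}$. Hence $a+k$ is the least number of ones in a length-$t_0$ word that can produce display $k$. No shorter word reaches a ready state. Therefore all the labels $(t_0,a+k)$, $0\le k\le n$, occur. With their ancestors they form a tree with $N$ leaves and at most two children per vertex.

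*Step 3: Counting.* Consider a vertex at distance $d$ above the leaves, with $L$ leaves below it. The second coordinate rises by at most one per edge, so $L\le d+1$. We claim that its subtree has at least

$$L\log L+d-L+2 \tag{7}$$

vertices. This holds at a leaf, and induction is immediate at a vertex with one child. Suppose there are two children, with $L_1$ and $L_2$ leaves. Induction and convexity give at least

$$L_1\log L_1+L_2\log L_2+2d-L+3\ \ge\ (L\log L+d-L+2)+(d+1-L)$$

vertices, which proves the claim.

At the root, $L=N$ and $d\ge N-1$, so there are at least $N\log N+1$ labels. Distinct labels belong to distinct states. □

### C. Comparison with the Unmodified Chain

Algorithm 1 is ready at least as early as any monitor attached to the ordinary chain (2) started at $j=0$. To see this, view $j$ as the number of ones in $n$ cells. Each step picks one of $N$ slots uniformly and, unless it picks the spare slot, overwrites that cell with the observation.

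By (4), $\tau$ has the law of the time needed to overwrite every cell. Hence $\Pr[j_t=n]=\pi_n\Pr[\tau\le t]$. Any flag on this chain that obeys (1) therefore satisfies $\Pr[\text{ready at }t]\le\Pr[\tau\le t]$. This is the classical separation bound [3], and it applies even to monitors with unlimited memory.

## V. Sampling Alone: The Time–State Tradeoff

Theorem 2 uses exactness at the earliest possible ready time, which may be very unlikely. The factor $\log N$ nevertheless survives when both (1) and exactness are dropped, provided the machine is reasonably fast and has the binomial tail bound.

### A. Lower Bound

**Theorem 3 (Cost of self-stopping).** *Let $n,T\ge1$. Consider a machine with $S$ states whose first displayed value $\hat p$ is real. Suppose that for every $\theta\in[1/4,3/4]$,*

$$\mathrm E_\theta\tau\le T,\qquad \Pr_\theta[|\hat p-\theta|\ge u]\le2e^{-2nu^2}\quad\text{for all }u>0. \tag{8}$$

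*Put $R=\sqrt{n/(192\ln(64ST))}$ and assume $R\ge1$. Then some integer $K$ with $1\le K\le1+128T/n$ satisfies*

$$S\ge\frac{n\,K\,R^{1/K}}{1024}. \tag{9}$$

By Hoeffding's inequality [7], every sampler for $\pi$ satisfies the tail bound in (8) with $\hat p=J/n$. The proof divides a typical run into $K$ rounds, each of which narrows the range of biases compatible with the current state. Each round except possibly one takes $\Omega(n)$ observations. A round that narrows the range by a factor $B$ accounts for $\Omega(nB)$ states.

### B. Matching Construction

**Theorem 4 (Trading time for states).** *For every integer $0\le q\le m$, some machine with at most $(q+5)N$ states samples $\pi$ and satisfies, for all $\theta\in(0,1)$,*

$$\mathrm E_\theta\tau\le NH_n+2^{(q+7)N/2^q}.$$

The machine runs $q$ stages of Algorithm 1 and obtains the remaining bits by rejection. At $q=0$ it has at most $5N$ states. Thus, with unlimited time, sampling is cheaper than certification by a factor of order $\log N$.

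### C. Results

Let $S^*(N,T)$ be the least number of states in a sampler for $\pi$ with $\sup_\theta\mathrm E_\theta\tau\le T$.

**Corollary 5 (Tradeoff).**

*(a) For $T\ge2NH_n$, with absolute implied constants,*

$$S^*(N,T)=\Theta\Bigl(N\log\Bigl(2+\frac N{\log T}\Bigr)\Bigr).$$

*(b) For fixed $C$ and large $N$, every sampler for $\pi$ with at most $CN\log N$ states has $\sup_\theta\mathrm E_\theta\tau=\Omega_C(N\log N)$.*

*(c) For fixed $A\ge1$ and large $N$, $S^*(N,An)\ge n^{1+1/(3+384A)}/1024$.*

Algorithm 1 therefore has the optimal order of states among all polynomial-time samplers. It also has the optimal order of time among samplers of its size.

**Corollary 6 (Arbitrary learners).** *Let $\nu(\theta)$ be the stationary law of a machine with at most $N$ states that is irreducible for $\theta\in(0,1)$. Then $\nu$ can be certified with at most $N\log N+1$ states and sampled with at most $5N$ states. No bound on the waiting time is asserted.*

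## VI. Conclusion

Reversing the Cincinnati nudge and adding a bit pointer turns the limiting binomial law into an exact finite-time guarantee. The resulting machine has the least possible number of states. If only the first announced value must be exact, the logarithmic factor in the state count can be removed, but only with exponential waiting time.

**Limitations.** The analysis assumes a fixed bias and independent random bits. The flag does not detect a later change of bias, and shared LFSRs are not analyzed. We count states and report no synthesis or simulation. Theorem 4 and Corollary 6 use general transition probabilities. The constants in Theorem 3 make it uninformative at $b=8$. For $T=o(N\log N)$ we prove lower bounds but give no matching construction.

**Use of generative AI tools.** This manuscript was written by an AI system. The proofs have not been machine-checked.

---

# Supplementary Material

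**Reading guide.** Appendix A proves Theorem 3, Appendix B proves Theorem 4, and Appendix C proves the two corollaries.

## A. Proof of Theorem 3 (Cost of Self-Stopping)

### A.1. Small Sets of States Are Insensitive to the Bias

We use the forest formulas [6, Ch. 6, §3]. Let $A$ be a set of states of a finite Markov chain that is left almost surely from each of its states. A *forest* assigns to each $u\in A$ an arrow to another state, with no cycles. Its weight is the product of the corresponding transition probabilities.

- The probability of first leaving $A$ at $w$, starting from $v\in A$, is the total weight of the forests leading from $v$ to $w$, divided by the total weight of all forests.
- In an irreducible chain, the stationary probability of $v$ is proportional to the total forest weight for $A=\{u:u\ne v\}$.

Using such formulas to bound degrees in $\theta$ is the method of Leighton and Rivest [8].

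**Lemma 7.** *For such a set $A$ in a machine, let $f_\theta(v)$ be the probability, from $v\in A$, that the first state outside $A$ lies in a prescribed set. For $\theta,\theta'\in[1/4,3/4]$,*

$$f_\theta(v)\le\exp\bigl(\tfrac{16}3|A|\,|\theta-\theta'|\bigr)f_{\theta'}(v).$$

*Proof.* Each arrow has weight $\theta P_1(u,u')+(1-\theta)P_0(u,u')$. Thus $f_\theta(v)$ is a ratio of polynomials in $\omega=\theta/(1-\theta)$ with nonnegative coefficients and degree at most $|A|$. If the numerator is zero, there is nothing to prove. Otherwise, the logarithm of each polynomial has derivative in $[0,|A|]$ with respect to $\ln\omega$. Finally, $d\ln\omega/d\theta\le16/3$ on the given interval. □

### A.2. Common States and Their Radii

Write $\mathcal I=[1/4,3/4]$, and set

$$\eta=\frac1{4R}=\sqrt{\frac{12\ln(64ST)}n}\le\frac14,\qquad s=\lfloor n/32\rfloor.$$

The assumption $R\ge1$ forces $n>700$, so $s\ge n/64$ and $s\ge1$. The start state is not ready, since a constant output would violate (8) at an endpoint of $\mathcal I$.

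Let $v_t$ be the state at time $t$, with the machine frozen at $\tau$, and ignore states it cannot reach. Which paths have positive probability does not depend on $\theta\in(0,1)$. From every remaining state, a ready state is therefore reached almost surely.

Call a non-ready state $v$ *$\theta$-common* if it is visited with probability at least $1/(8S)$ under $\theta$. Let $I(v)$ be the set of $\theta\in\mathcal I$ for which this holds. Visit probabilities are continuous by the forest formula, so $I(v)$ is compact. For $\theta\in I(v)$, define the *radius*

$$\rho_\theta(v)=\max_{\theta'\in I(v)}|\theta'-\theta|.$$

The Lebesgue measure of $I(v)$ is at most $2\rho_\theta(v)$ for each $\theta\in I(v)$. Hence

$$\int_{I(v)}\frac{d\theta}{\max(\rho_\theta(v),\eta)}\le2.$$

Sum over $v$. Since $\mathcal I$ has length $1/2$, some $\theta\in\mathcal I$ satisfies

$$\sum_{v\ \theta\text{-common}}\frac1{\max(\rho_\theta(v),\eta)}\le4S. \tag{10}$$

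Fix this $\theta$, and write "common" and $\rho$ without reference to it. Let $A(\Delta)$ be the set of common states with $\rho<\Delta$.

Put $W=[\theta-\eta/2,\theta+\eta/2]$. Let $G$ be the event that $\hat p\in W$ and every state visited before $\tau$ is common. A union bound and (8) give

$$\Pr_\theta[G]\ge1-\tfrac18-2e^{-n\eta^2/2}\ge\tfrac34.$$

On $G$, for $\Delta\le1/4$, let $\sigma(\Delta)$ be the last $t<\tau$ with $\rho(v_t)\ge\Delta$. This time exists because the start state has radius at least $1/4$.

### A.3. Narrowing Takes Time

**Lemma 8.** *If $\Delta,\Delta'\in[\eta,1/4]$ and $\Delta'\ge64|A(\Delta)|/n$, then*

$$\Pr_\theta\bigl[G,\ \sigma(\Delta)<\sigma(\Delta')+s\bigr]\le4T\sqrt S\,(64ST)^{-(\Delta'/\eta)^2}.$$

*Proof.* Write $A=A(\Delta)$. For $\xi\in\mathcal I$, let $f_\xi(v)$ be the probability, from $v$ under bias $\xi$, that all non-ready states visited lie in $A$ and the output lies in $W$. Outside $A$, this is 0 or 1 and does not depend on $\xi$. Put

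$$\varphi_\xi(u)=\mathrm E_\xi[f_\xi(v_s)\mid v_0=u].$$

Let $u$ be common with $\delta=\rho(u)\ge\Delta'$. Choose $\theta'\in I(u)$ with $|\theta'-\theta|=\delta$. Every point of $W$ is at distance at least $\delta/2$ from $\theta'$. The strong Markov property and (8) give

$$\frac{\varphi_{\theta'}(u)}{8S}\le\Pr_{\theta'}[\hat p\in W]\le2e^{-n\delta^2/2}. \tag{11}$$

Under $\theta'$, the likelihood ratio of $\theta$ to $\theta'$ for $s$ observations has second moment

$$\Bigl(1+\frac{\delta^2}{\theta'(1-\theta')}\Bigr)^s\le e^{16s\delta^2/3}.$$

Apply Lemma 7, then Cauchy–Schwarz with $f_{\theta'}^2\le f_{\theta'}$, and then (11):

$$\begin{aligned}
\varphi_\theta(u)&\le e^{16|A|\delta/3}\,\mathrm E_\theta[f_{\theta'}(v_s)\mid v_0=u]\\
&\le e^{16|A|\delta/3+8s\delta^2/3}\,\varphi_{\theta'}(u)^{1/2}\\
&\le4\sqrt S\,e^{-n\delta^2/12}.
\end{aligned}$$

The last line uses $|A|\le n\delta/64$ and $s\le n/32$.

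On the event in the lemma, take $t=\sigma(\Delta')$. The state $v_t$ is common and has radius at least $\Delta'$. Every non-ready state from time $t+s$ onward lies in $A$, and the output lies in $W$. A union bound over $t$ and $u=v_t$ bounds the probability by

$$\sum_{t\ge0}\Pr_\theta[t<\tau]\cdot4\sqrt S\,e^{-n\Delta'^2/12}\le4T\sqrt S\,e^{-n\Delta'^2/12}.$$

The definition of $\eta$ gives the stated form. □

### A.4. Counting Rounds and States

*Step 1: Every scale has many states.* For each $\Delta\in[\eta,1/4]$ we have $|A(\Delta)|>n\Delta/64$. Otherwise Lemma 8 with $\Delta'=\Delta$ would give $\Pr_\theta[G]\le1/16$.

Set $\Delta_0=\eta$. While $\Delta_i\le1/4$, define

$$\Delta_{i+1}=128|A(\Delta_i)|/n>2\Delta_i.$$

Let $K\ge1$ be the first index with $\Delta_K>1/4$.

*Step 2: Time.* Apply Lemma 8 to $(\Delta_i,\Delta_{i+1})$ for $0\le i\le K-2$. The exceptional probabilities sum to at most

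$$4T\sqrt S\sum_{i\ge1}(64ST)^{-4^i}<\tfrac18.$$

With probability at least $1/2$, therefore, $G$ holds and $\sigma(\Delta_i)\ge\sigma(\Delta_{i+1})+s$ for all these $i$. On that event $\tau\ge(K-1)s$. Hence $K-1\le2T/s\le128T/n$.

*Step 3: States.* For a common state $v$, geometric growth of the $\Delta_i$ gives

$$\sum_{i:\Delta_i>\rho(v)}\frac1{\Delta_i}\le\frac2{\max(\rho(v),\eta)}.$$

By (10) and the arithmetic–geometric mean inequality,

$$8S\ge\sum_{i<K}\frac{|A(\Delta_i)|}{\Delta_i}
=\frac n{128}\sum_{i<K}\frac{\Delta_{i+1}}{\Delta_i}
\ge\frac{nK}{128}\Bigl(\frac{\Delta_K}{\eta}\Bigr)^{1/K}
\ge\frac{nK}{128}R^{1/K}.$$

This is (9). □

## B. Proof of Theorem 4 (Trading Time for States)

For $q=m$, use Algorithm 1. Otherwise put $L=N/2^q$, $d=L-1$ and $\bar\theta=1-\theta$.

*Step 1: Reduction to a block.* Run the first $q$ stages of Algorithm 1. They select the block $\{a,\dots,a+d\}$ in which the completed search would end. By Theorem 1, each block is selected with its probability under $\pi$. It remains to draw $k\in\{0,\dots,d\}$ with probability proportional to $w_k\theta^k\bar\theta^{d-k}$, where

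$$w_k=\binom n{a+k}\Big/\max_{0\le i\le d}\binom n{a+i}\le1.$$

*Step 2: A race identity.* Observe the stream until it has shown $k+1$ zeros or $d-k+1$ ones. Summing over the possible endings gives the Chaundy–Bullard identity [2]:

$$1=\bar\theta^{k+1}\sum_{i=0}^{d-k}\binom{k+i}k\theta^i+\theta^{d-k+1}\sum_{i=0}^k\binom{d-k+i}{d-k}\bar\theta^i.$$

Multiplying by $\theta^k\bar\theta^{d-k}$ yields

$$\theta^k\bar\theta^{d-k}=\bar\theta^{d+1}\sum_{v=0}^d\binom vk\theta^v+\theta^{d+1}\sum_{v=0}^d\binom v{d-k}\bar\theta^v. \tag{12}$$

Every monomial on the right is the probability of a prefix of one of just two words, $0^{d+1}1^d$ and $1^{d+1}0^d$.

*Step 3: The trial.* Use the $4L-1$ prefixes of these words as states. A trial starts at the empty word and appends observations. It restarts whenever the result is no longer a prefix.

At a prefix of length $d+1+v$, with $0\le v\le d$, first toss a fair coin. On tails, proceed as above. On heads, ignore the observation and end the trial. Output $a+k$ with probability

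$$4^{-d}2^vw_k\binom vk\ \text{ on the first word},\qquad 4^{-d}2^vw_k\binom v{d-k}\ \text{ on the second},$$

and restart with the remaining probability. These output probabilities sum to at most $4^{v-d}\le1$.

A trial tosses heads at $0^{d+1}1^v$ with probability $2^{-v-1}\bar\theta^{d+1}\theta^v$, and symmetrically on the other word. By (12), it outputs $a+k$ with probability

$$\tfrac12\,4^{-d}w_k\theta^k\bar\theta^{d-k}.$$

Independent repetition gives the required conditional law.

*Step 4: Cost.* There are at most $qN$ search states, fewer than $4N$ trial states over all blocks, and $N$ ready states.

Two coefficients $\binom n{\cdot}$ whose indices differ by $i\le d$ have ratio at most $\binom ni\le(eN/L)^L$. Thus $w_k\ge(e2^q)^{-L}$. Also $\max(\theta,\bar\theta)^d\ge2^{-d}$. Since $8e<32$, each trial succeeds with probability at least $\frac12\,2^{-(q+5)L}$.

A trial lasts at most $2L$ steps. The expected time spent on trials is therefore at most $4L\,2^{(q+5)L}\le2^{(q+7)L}$. The search contributes at most $NH_n$. □

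## C. Proofs of the Corollaries

### C.1. Corollary 5

*(a)* Put $X=N/\log T$. For the upper bound, take the least integer $q\ge0$ with $7N2^{-q/2}\le\log(T/2)$. Then $q=O(\log(2+X))$. If $q\ge m$, use Algorithm 1. Otherwise use Theorem 4, which meets the time budget because $q+7\le7\cdot2^{q/2}$.

For the lower bound, the $N$ displayed values require $S\ge N$, which settles the case of bounded $X$. The case $S>N^2$ is also immediate. Otherwise $\ln(64ST)=O(\log T)$, so $R^2=\Omega(X)$. For large $X$, Theorem 3 and the inequality $KR^{1/K}\ge\ln R$ give $S=\Omega(N\log X)$.

*(b)* Let $T=\sup_\theta\mathrm E_\theta\tau$. We may assume $T\le N\log N$, so $R\ge n^{1/3}$ for large $N$. Put $u=(\ln R)/K$. Inequality (9) gives

$$(\ln R)\,\frac{e^u}{u}\le\frac{1024S}{n}=O(C\log N).$$

Since $e^u/u\ge u/2$, we get $u=O(C)$ and hence $K=\Omega_C(\log N)$. Finally, $T\ge n(K-1)/128$.

*(c)* We may assume $S\le n^2$, so again $R\ge n^{1/3}$ for large $N$. Apply (9) with $1\le K\le1+128A$. □

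### C.2. Corollary 6

Apply the stationary forest formula, and multiply by a power of $\theta+(1-\theta)$ to raise the degree to $n$. This gives constants $c_{v,k}\ge0$ with

$$\nu_v(\theta)\ \propto\ \sum_{k=0}^nc_{v,k}\,\pi_k(\theta),$$

where the proportionality factor is positive and does not depend on $v$. Rescale all the constants so that $\sum_vc_{v,k}\le1$ for every $k$.

Run a sampler for $\pi$. When it would output $k$, move instead with probability $c_{v,k}$ to an absorbing ready state displaying $v$. Restart with the remaining probability. The output has law $\nu$. The $N$ old ready states are replaced by at most $N$ new ones, so the state count does not increase. Theorem 4 with $q=0$ gives the bound $5N$.

If the sampler is Algorithm 1, the rounds are independent, and each round's duration is independent of its outcome by Theorem 1. The final value is then independent of the total time. Thus (1) holds, with at most $N\log N+1$ states. □
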